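# The Rate Bound for Extended Two-Stage Sequential Optimization: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Pedrielli, Wang and Ng (2020) bounds the expected error of eTSSO, a kriging-based algorithm for stochastic simulation optimization. Its published proof compares the algorithm with a deterministic recursion. We give a one-page argument that uses only Bessel's inequality and a chi-square tail bound. When the noise variance is bounded away from zero, the argument yields the printed bound in dimension one. In every dimension it yields the printed bound outside a set of iterations with finite harmonic sum, and it covers all iterations if the expected budget growth factor is replaced by its limit. We do not prove the printed statement without qualification, because it is false under its stated assumptions: we construct a counterexample with constant noise variance and an analytic objective on a compact domain. The proof also shows that the bound does not tend to zero, so it does not imply convergence.

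**Keywords:** Simulation Optimization; Stochastic Kriging; Expected Improvement; eTSSO; Convergence Rate

## 1 Introduction and Motivation

When an objective can be observed only through a noisy simulator, computing effort must be divided between trying new solutions and replicating old ones. Kriging-based methods use a Gaussian process model to choose the new solutions. Their deterministic prototype is Efficient Global Optimization (EGO) (Jones et al., 1998).

For noisy problems, the Two-Stage Sequential Optimization algorithm of Quan et al. (2013) alternates an expected improvement search with Optimal Computing Budget Allocation (OCBA) (Chen et al., 2000). Pedrielli, Wang and Ng (2020), hereafter PWN, let the budget per iteration grow adaptively and call the result eTSSO. Their analysis ends in a bound on the expected distance to the minimizer, their Theorem 3.

To our knowledge, the only argument for this bound is that of PWN, which develops Pedrielli and Ng (2015). It passes through five lemmas and two intermediate theorems. It also relies on the convergence of EGO (Locatelli, 1997; Bull, 2011) and on a rate theorem for stochastic recursions (Pasupathy et al., 2018). Related work treats other algorithms: Wang et al. (2019) study the consistency of a quantile variant, and Wang et al. (2026) obtain regret bounds with different incumbent and replication rules.

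We estimate the right-hand side of the bound directly. The budget at most doubles at each iteration, while the growth factor in the bound is nearly 2. The two exponentials cancel, and the diameter of the domain then bounds the error. The only real work is to show that the kriging variances at successive design points are summable.

That summability is not new. Bull (2011) used the idea that these variances are rarely large, and Iwazaki (2025) proved a stronger statement for the zero-mean model through information gain. We give an elementary proof of the version we need, using the Gram–Schmidt viewpoint familiar from greedy approximation (DeVore et al., 2013).

Our theorem differs from the printed one in two respects. It assumes a positive lower bound on the noise variance, and in dimension at least two it excludes a sparse set of iterations. We show that neither qualification can simply be deleted.

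Sections 2 and 3 recall the model and the algorithm. Section 4 contains the whole proof. Section 5 states the counterexample, which is verified in the Appendix, and Section 6 concludes.

## 2 Background: Stochastic kriging with Gaussian correlation

The problem is to minimize $y$ over $\mathbb X\subseteq[0,1]^d$. We number the design points in order of selection. If the $i$-th point is $x$, its $m$-th replication returns $y(x)+\sigma_\xi(x)\xi_{i,m}$, where the $\xi_{i,m}$ are independent standard normal variables. PWN also use normal noise in their proofs.

After iteration $k$, the design $\mathbb S_k$ has $n_k=N_0+k$ distinct points. A point $x\in\mathbb S_k$ has $N_k(x)$ replications and sample mean $\bar y_k(x)$. A point with the lowest sample mean is denoted by $X_k^*$.

The covariance function has the standard expansion (Steinwart et al., 2006)

$$
K(x,u)=\tau^2\prod_{l=1}^d e^{-\phi_l(x^{(l)}-u^{(l)})^2}=\langle\varphi(x),\varphi(u)\rangle_{\ell^2},
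$$

where, for multi-indices $\alpha\in\mathbb N_0^d$,

$$
\varphi_\alpha(x)=a_\alpha\,x^\alpha e^{-\sum_l\phi_l(x^{(l)})^2},\qquad a_\alpha=\tau\prod_{l=1}^d\sqrt{\frac{(2\phi_l)^{\alpha_l}}{\alpha_l!}}. \tag{1}
$$

This follows by expanding each $e^{2\phi_lx^{(l)}u^{(l)}}$. On $[0,1]^d$ we have $0\le\varphi_\alpha\le a_\alpha$, and the ratio test gives $A:=\sum_\alpha a_\alpha<\infty$.

The *extrinsic variance* (PWN, equation (11)) is the noise-free ordinary kriging variance

$$
s_k^2(x)=\min\Big\{\big\|\varphi(x)-\textstyle\sum_{u\in\mathbb S_k}w_u\varphi(u)\big\|^2:\ \sum_u w_u=1\Big\}. \tag{2}
$$

The predictor (PWN, equation (9)) is $\mu_k=\beta+\sum_{u\in\mathbb S_k}\lambda_uK(\cdot,u)$, with coefficients determined by

$$
\mu_k(u)+\lambda_u\frac{\sigma_\xi^2(u)}{N_k(u)}=\bar y_k(u)\quad(u\in\mathbb S_k),\qquad\sum_u\lambda_u=0. \tag{3}
$$

With $Z$ standard normal, the modified expected improvement is

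$$
T_k(x)=E_Z\big[\big(\bar y_k(X_k^*)-\mu_k(x)+s_k(x)Z\big)^+\big]. \tag{4}
$$

As usual, the positive part is inside the expectation. We read PWN's equation (13) in this way.

## 3 eTSSO Algorithm

Each of the $N_0$ initial points receives $B_0\ge2$ replications, where $N_0$ and $B_0$ are fixed. Given $\mathbb S_k$, the next iteration has three steps.

1. **Search.** Choose $x_{k+1}\in\mathbb X\setminus\mathbb S_k$ maximizing $T_k$, and simulate it $B_0$ times.
2. **Budget.** Set
$$
B_{k+1}=\max\left\{\left\lfloor B_k\Big(1+\frac{\hat\sigma_k^2}{\hat\sigma_k^2+\tilde s_k^2}\Big)\right\rfloor,\ n_{k+1}\right\}. \tag{5}
$$
3. **Evaluation.** Spend $B_{k+1}$ replications on $\mathbb S_{k+1}$. First bring every point up to a prescribed count $r_{k+1}$, then allocate the rest by OCBA.

PWN offer four choices of $(\hat\sigma_k^2,\tilde s_k^2)$. In each, $\hat\sigma_k^2$ is the sample variance at one point of $\mathbb S_k$ or the average of these variances. Their goal-driven rule takes the variance at $X_k^*$ and $\tilde s_k=s_k(x_{k+1})$. Since their Assumption 6 treats $\sigma_\xi^2$ as known, we also allow true variances in place of sample variances.

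## 4 Asymptotic behavior

The proof has three parts:

- Part 1: the extrinsic variances at new points are summable (Lemma 1), and they decay factorially in dimension one (Lemma 2).
- Part 2: the estimated noise variance is rarely small (Lemma 3).
- Part 3: the right-hand side of the bound is therefore bounded below (Theorem 1).

This section applies to all four budget rules and to any measurable choice of the new points.

### 4.1 Notation and Terminology

Let $x^*$ be the minimizer of $y$. Put $W_k=\sum_{i=1}^kB_i$, $b=\max\{B_0,N_0+1\}$, and

$$
C_k=1+\frac{\hat\sigma_k^2}{\hat\sigma_k^2+s_k^2(x_{k+1})},\qquad \ell_k=\Big(1-\frac1k\Big)^{1/d},\qquad \mathcal E_k=E\|X_{k+1}^*-x^*\|.
$$

For $\varepsilon\ge0$, define

$$
\Gamma_k(c)=\big(c^{-1/2}(\ell_k+\varepsilon)^{-1}\big)^{-k}\,E_kW_{k+1}^{-1/2}.
$$

Theorem 3 of PWN asserts, given linear convergence of EGO and $\ell_k+\varepsilon<1$, that as $k\to\infty$

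$$
E[C_k]\ge\ell_k^{-2}\qquad\text{and}\qquad\mathcal E_k=O\big(\Gamma_k(E[C_k])\big). \tag{6}
$$

Their notation $E_kW_{k+1}^{-1/2}$ can be read with the power inside or outside the expectation, and with or without conditioning. Our bounds on $W_{k+1}$ are deterministic, so they cover every reading.

### 4.2 Main Results

**Assumption 1.** *Every $x\in\mathbb S_k$ has $N_k(x)\ge r_k$, where the deterministic sequence $r_k$ satisfies $\sum_kke^{-\kappa r_k}<\infty$ for all $\kappa>0$.*

**Assumption 2.** *The set $\mathbb X\subseteq[0,1]^d$ is compact, $y$ is bounded with a unique minimizer, and the kernel parameters are fixed.*

**Assumption 3.** *There are constants with $0<\underline\sigma\le\sigma_\xi(x)\le\sigma_0$ on $\mathbb X$.*

Only the lower bound $\underline\sigma$ is absent from PWN's assumptions. It holds whenever $\sigma_\xi$ is continuous and positive. Some such condition is needed, since a noise-free simulator gives $C_k=1<\ell_k^{-2}$. We assume nothing about EGO.

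**Lemma 1.** *For every sequence of design points, $\sum_{k\ge0}s_k^2(x_{k+1})\le A^2$.*

*Proof.* Fix $x_0\in\mathbb S_0$. Let $v_k=\varphi(x_{k+1})-\varphi(x_0)$ and $V_k=\operatorname{span}\{\varphi(u)-\varphi(x_0):u\in\mathbb S_k\}$. Let $e_k$ be the normalized component of $v_k$ orthogonal to $V_k$, or $0$ if that component vanishes. By (2), $s_k(x_{k+1})=\langle v_k,e_k\rangle$.

Since $e_k\in V_{k+1}$ and $e_k\perp V_k$, the nonzero $e_k$ are orthonormal. Bessel's inequality gives $\sum_ke_{k,\alpha}^2\le1$ for each $\alpha$. Using $|v_{k,\alpha}|\le a_\alpha$ and Cauchy–Schwarz,

$$
\sum_k\langle v_k,e_k\rangle^2\le\sum_kA\sum_\alpha a_\alpha e_{k,\alpha}^2\le A^2.\qquad\square
$$

The next estimate and its proof are those of Yarotsky (2013, Sections 4–5), specialized to our kernel.

**Lemma 2.** *If $x$ and $n\ge1$ distinct points $p_1,\dots,p_n\in\mathbb S_k$ lie on a line parallel to the $l$-th axis, then*

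$$
s_k^2(x)\le\tau^2\frac{(4\phi_l)^n}{n!}\prod_{i=1}^n\|x-p_i\|^2.
$$

*Proof.* Lagrange interpolation weights sum to one, so they are admissible in (2). Apply the interpolation remainder formula to $\langle g,\varphi(\cdot)\rangle$ for each unit vector $g$. This gives $s_k(x)\le\sup\|\partial_l^n\varphi\|\prod_i\|x-p_i\|/n!$. Differentiating $K$ gives $\|\partial_l^n\varphi\|^2=\tau^2\phi_l^n(2n)!/n!\le\tau^2(4\phi_l)^nn!$. $\square$

**Lemma 3.** *$P(\hat\sigma_k^2<\underline\sigma^2/2)\le18\,n_ke^{-r_k/16}$.*

*Proof.* On this event, the sample variance of $\xi_{i,1},\dots,\xi_{i,m}$ is below $1/2$ for some $i\le n_k$ and some $m\ge\max\{r_k,2\}$. Markov's inequality for $e^{-\chi_\nu^2/2}$ gives

$$
P(\chi^2_\nu\le\nu/2)\le e^{\nu/4}2^{-\nu/2}\le e^{-\nu/16}.
$$

Take $\nu=m-1$ and sum over $i$ and $m$. $\square$

**Theorem 1** (Rate bound). *Under Assumptions 1–3, $E[C_k]\to2$, and $E[C_k]\ge\ell_k^{-2}$ for all large $k$. There is a deterministic set $\mathcal I\subset\mathbb N$ with $\sum_{k\in\mathcal I}1/k<\infty$ such that the following hold for every $\varepsilon\ge0$.*

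*(i) For all $k\ge2$ outside $\mathcal I$, $\ \mathcal E_k\le11\sqrt{bd}\ \Gamma_k(E[C_k])$.*

*(ii) If $d=1$, then $\mathcal I$ is finite, so (6) holds as printed.*

*(iii) For all $k\ge2$, $\ \mathcal E_k\le11\sqrt{bd}\ \Gamma_k(2)$.*

*Proof.* Put $\delta_k=2-E[C_k]$ and $\mathcal I=\{k:\delta_k>1/k\}$. By Lemma 3,

$$
\delta_k=E\left[\frac{s_k^2(x_{k+1})}{\hat\sigma_k^2+s_k^2(x_{k+1})}\right]\le\frac{2}{\underline\sigma^2}E[s_k^2(x_{k+1})]+18\,n_ke^{-r_k/16}. \tag{7}
$$

Lemma 1 and Assumption 1 give $\sum_k\delta_k<\infty$. Hence $\sum_{k\in\mathcal I}1/k<\infty$ and $E[C_k]\to2$, whereas $\ell_k^{-2}\to1$.

If $d=1$, the first term in (7) is $o(1/k)$ by Lemma 2 with $n=n_k$. So is the second, because $ke^{-r_k/32}\to0$. Thus $\mathcal I$ is finite.

Induction in (5) gives $B_k\le b2^k$, so $W_{k+1}\le b2^{k+2}$. Also $(\ell_k+\varepsilon)^k\ge1/4$ for $k\ge2$. For $0\le\delta\le1/k$, Bernoulli's inequality now gives

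$$
\Gamma_k(2-\delta)\ge\frac{(1-\delta/2)^{k/2}}{8\sqrt b}\ge\frac{1-k\delta/4}{8\sqrt b}\ge\frac{3}{32\sqrt b}. \tag{8}
$$

Since $\mathcal E_k\le\sqrt d$, the choices $\delta=\delta_k$ and $\delta=0$ prove (i) and (iii). $\square$

This completes the proof of the rate bound. By (8), the right-hand side of (6) stays above a positive constant outside $\mathcal I$. The bound therefore says nothing about whether $X_k^*$ approaches $x^*$.

We record what the evaluation stage does guarantee. The argument is the union bound in PWN's proof of their Theorem 1, with a maximal inequality added to handle adaptive replication counts. Write $\Sigma_i(m)=\sum_{t\le m}\xi_{i,t}$.

**Proposition 1** (Selection error). *Under Assumptions 1–3, for every $\delta>0$,*

$$
P\Big(y(X_k^*)-\min_{\mathbb S_k}y>\delta\Big)\le2n_k\,e^{-r_k\delta^2/(8\sigma_0^2)}.
$$

*If $y$ is continuous, then $X_k^*\to x^*$ almost surely on the event that $x^*$ lies in the closure of $\bigcup_k\mathbb S_k$.*

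*Proof.* The gap is at most $2\max_{\mathbb S_k}|\bar y_k-y|$. If it exceeds $\delta$, then $|\Sigma_i(m)|>um$ for some $i\le n_k$ and $m\ge r_k$, where $u=\delta/(2\sigma_0)$. One of the $2n_k$ mean-one martingales $\exp(\pm u\Sigma_i(m)-mu^2/2)$ then exceeds $e^{r_ku^2/2}$. The maximal inequality for nonnegative martingales gives the bound.

By Borel–Cantelli, the gap tends to zero almost surely. Continuity, compactness and uniqueness of the minimizer give the last claim. $\square$

We do not claim that the event in Proposition 1 has probability one. PWN derive this from density of the EGO design. With the Gaussian kernel, however, Yarotsky (2013) shows that zero-mean expected improvement can produce a non-dense design and miss the minimum of a smooth objective.

## 5 A Counterexample

The exceptional iterations in Theorem 1 do occur. The search can spend a long time where $y$ is almost flat and then, at a predictable iteration, move to a point whose extrinsic variance is much larger than $1/k$.

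**Theorem 2.** *There is an instance of goal-driven eTSSO satisfying Assumptions 1–3, with $d=8$, known noise variance $1$ and objective $y(x)=x^{(8)}e^{-\|x\|^2}$, for which, with $\varepsilon=0$,*

$$
\limsup_{k\to\infty}\ \mathcal E_k/\Gamma_k(E[C_k])=\infty.
$$

The proof is given in the Appendix.

The instance also meets PWN's remaining assumptions. The budgets increase and $\sum_{x\in\mathbb S_k}1/N_k(x)$ decays geometrically, as their Assumption 2 requires. Their Assumption 7 involves a user-chosen cross-validation threshold, which we take to be infinite. The initial design contains $x^*$, so the solution reported by EGO has error zero at every iteration.

## 6 Conclusions

Under Assumptions 1–3, the eTSSO rate bound follows from summability of the extrinsic variances and boundedness of the domain. It holds as printed in dimension one and outside a sparse set of iterations in general. It can fail on that set.

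The domain in our counterexample is compact but countable, and its minimum replication counts grow geometrically. We have not determined whether the exceptional set can be removed when $\mathbb X=[0,1]^d$, $d\ge2$, and $T_k$ is maximized exactly. In either case, (8) shows that an informative convergence rate for eTSSO requires a different statement.

## APPENDIX

### Proof of Theorem 2

**Step 1: the instance.** Take $\tau=\phi_l=\sigma_\xi=\hat\sigma_k=1$. For $j\ge1$, set

$$
q_j=2^{2^j},\qquad U_j=\{ie^{-q_j^2}:i=1,\dots,q_j\},\qquad G_j=U_j^7\times\{e^{-q_j^8}\}.
$$

Let $z_0=(0,\dots,0,1)$ and $z_j=(0,\dots,0,1-q_j^{-0.8})$, and define

$$
D_j=\{0,z_0\}\cup\bigcup_{i=1}^j(G_i\cup\{z_i\}),\qquad\mathbb X=\bigcup_jD_j.
$$

The set $\mathbb X$ is compact, the unique minimizer is $x^*=0$, and $1/3\le y(z_i)\le1$. Note that $q_{j+1}=q_j^2$ and $\prod_{1\le i<j}q_i=q_j/4$.

Start from $\mathbb S_0=D_{J-1}$, with the origin listed first and $J$ sufficiently large. Put $\gamma=e^{-A^2}/2$ and choose $B_0\ge2^{N_0+2}/\gamma$.

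Since $s_k^2\le2$, we have $C_k\ge4/3$, and so $B_{k+1}-3\ge C_k(B_k-3)$. Also $C_k\ge2e^{-s_k^2(x_{k+1})}$. Lemma 1 therefore gives

$$
\gamma B_02^k\le B_k\le B_02^k. \tag{9}
$$

Hence the nondecreasing minimum counts $r_k=\lfloor\gamma B_02^k/n_k\rfloor\ge2^{n_k/2}$ are affordable. The rest of each budget may be allocated by OCBA or by any other rule.

Define the independent events

$$
\Omega_i=\big\{|\Sigma_i(m)|\le m^{2/3}\text{ for all }m\ge2^{\max(i,N_0)/2}\big\},
$$

and let $\Omega=\bigcap_i\Omega_i$. Each constraint fails with probability at most $2e^{-m^{1/3}/2}$, so $P(\Omega)\ge0.9$ for large $J$. We will see that $T_k$ always has a maximizer on $\Omega$. Off $\Omega$, if there is none, choose any unsampled point.

In Steps 2 and 3 we work on $\Omega$, write $q=q_j$ with $j\ge J$, and suppose that

$$
D_{j-1}\subseteq\mathbb S_k\subseteq D_{j-1}\cup G_j.
$$

Then $q^{3.5}\le n_k\le2q^7$. The estimates in these steps hold for large $j$, uniformly in $k$ and $B_0$.

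**Step 2: the predictor is accurate.** For $f=\beta+\langle g,\varphi(\cdot)\rangle$ on $\mathbb R^8$, write $\|f\|=\|g\|$. Thus $\|y\|=2^{-1/2}$. By (2),

$$
f=0\text{ on }\mathbb S_k\quad\Longrightarrow\quad|f(x)|\le\|f\|\,s_k(x). \tag{10}
$$

Let $Q$ be a product of $n$ factors $u^{(l)}-a$ with $a\in[0,1]$. Its coefficients have absolute sum at most $2^n$, so (1) gives

$$
\|Q(u)e^{-\|u\|^2}\|\le2^n\sqrt{n!}. \tag{11}
$$

On $D_j$, each of the first seven coordinates takes at most $2q$ values, at least $e^{-q^2}$ apart. Distinct points that agree in these coordinates lie on the eighth axis. That axis contains $j+2$ points of $D_j$, also at least $e^{-q^2}$ apart.

So for each $x\in D_j$ there is a product $Q$ of at most $15q$ factors that vanishes on $D_j\setminus\{x\}$, with each factor at least $e^{-q^2}$ in modulus at $x$. Normalizing $Q(u)e^{-\|u\|^2}$ and using (11), we obtain $L_x$ with

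$$
L_x(x)=1,\qquad L_x=0\text{ on }D_j\setminus\{x\},\qquad\sup|L_x|\le\|L_x\|\le e^{16q^3}. \tag{12}
$$

Put $\theta=2^{-q^{3.5}/6}$ and $\eta=e^{-q^{3.4}}$, so that $2\theta n_ke^{16q^3}\le\eta$. On $\mathbb S_k$, both $|\bar y_k-y|$ and $N_k^{-1/2}$ are at most $\theta$.

Equations (3) are the first-order conditions for minimizing the convex functional

$$
\|f\|^2+\sum_{x\in\mathbb S_k}N_k(x)\big(f(x)-\bar y_k(x)\big)^2
$$

(Kimeldorf and Wahba, 1971). The function $y+\sum_{x\in\mathbb S_k}(\bar y_k-y)(x)L_x$ interpolates the sample means and has norm at most $2^{-1/2}+\eta\le1$. Comparing it with the minimizer gives $\|\mu_k\|\le1$, and $|\mu_k-y|\le2\theta$ on $\mathbb S_k$.

The function $\mu_k-y-\sum_{x\in\mathbb S_k}(\mu_k-y)(x)L_x$ therefore has norm at most $2$, and it vanishes on $\mathbb S_k$. By (10), $|\mu_k-y|\le2s_k+\eta$ everywhere. Also $|\bar y_k(X_k^*)|\le\theta\le\eta$, because $0\in\mathbb S_k$.

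Let $\psi(t)=E(Z-t)^+$. This function is decreasing, and $\log\psi(t)\sim-t^2/2$ as $t\to\infty$. At unsampled points, (4) yields

$$
s_k\,\psi(y/s_k+2)-2\eta\ \le\ T_k\ \le\ s_k\,\psi(y/s_k-2)+2\eta. \tag{13}
$$

**Step 3: the order of sampling is forced.** There are four kinds of unsampled points.

(a) If $x\in G_j$, then (10) and (12) give $s_k(x)\ge e^{-16q^3}\ge y(x)$. By (13), $T_k(x)\ge e^{-17q^3}$.

(b) If $x=z_j$, Lemma 2 with nodes $z_0,\dots,z_{j-1}$ gives $s_k(x)\le2^jq^{-0.8}(q/4)^{-0.8}$. For a lower bound, let $Q(u)=\prod_a(u^{(8)}-a)$, where $a$ runs over the $2j+1$ values of the last coordinate on $D_j\setminus\{z_j\}$. Then $Q$ vanishes on $\mathbb S_k$ and $|Q(z_j)|\ge2^{-2j-1}q^{-1.6}$. Since $j\log j=o(\log q)$, equations (10), (11) and (13) give

$$
s_k(z_j)=q^{-1.6+o(1)},\qquad T_k(z_j)=\exp(-q^{3.2+o(1)}). \tag{14}
$$

(c) If $x=z_i$ with $i>j$, the same nodes give $s_k(x)\le2^jq^{-1.6}(q/4)^{-0.8}=q^{-2.4+o(1)}$. Hence $T_k(x)\le3\eta$.

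(d) If $x\in G_i$ with $i>j$, then $s_k(x)\le\|\varphi(x)-\varphi(0)\|\le\sqrt2\|x\|\le e^{-q^4/2}$. Again $T_k(x)\le3\eta$.

Points of type (a) beat $z_j$, and $z_j$ beats all the others. By induction, on $\Omega$ the algorithm samples all of $G_J$, then $z_J$, then all of $G_{J+1}$, then $z_{J+1}$, and so on.

From now on, fix $J$ and $B_0$, let $j\to\infty$, and take the deterministic index

$$
k=|D_{j-1}\cup G_j|-N_0\sim q^7.
$$

On $\Omega$ we have $x_k\in G_j$ and $x_{k+1}=z_j$. By (14), $\delta_k\ge q^{-3.2+o(1)}$. Together with (9), this gives

$$
\Gamma_k(E[C_k])\le(1-\delta_k/2)^{k/2}\le\exp(-q^{3.8+o(1)}). \tag{15}
$$

**Step 4: the error is larger than the bound.** After iteration $k+1$, every replication count lies in $[r,w]$, where $r=r_{k+1}$, $w=B_02^{k+2}$ and $w/r=O(k)$. For $i\le n_k$, let

$$
\Omega_i^\pm=\Omega_i\cap\{\pm\Sigma_i(m)\ge1\text{ for all }r\le m\le w\}.
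$$

We claim that $P(\Omega_i^\pm)\ge ck^{-1/2}$ for some $c>0$. By symmetry, it suffices to treat $\Omega_i^+$.

With probability at least $P(Z\ge1)-0.1>1/20$, the constraints of $\Omega_i$ hold up to time $r$ and $\Sigma_i(r)\ge\sqrt r$. Independently of this, $\Sigma_i(m)-\Sigma_i(r)$ stays above $-\sqrt r/2$ up to time $w$ with probability at least $P(|Z|\le\frac12\sqrt{r/w})$. This follows by embedding the walk in Brownian motion and applying the reflection principle. The constraints of $\Omega_i$ after time $r$ fail with probability at most $\sum_{m>r}2e^{-m^{1/3}/2}=o(k^{-1/2})$. The claim follows.

The rows of the noise array are independent, so $\Omega\cap\Omega_1^+\cap\Omega_{n_k}^-$ has probability at least $0.9c^2/k$. On this event,

$$
\bar y_{k+1}(x_k)\le e^{-q^8}-1/w<0<\bar y_{k+1}(0).
$$

Thus $X_{k+1}^*\in D_j\setminus\{0\}$, and $\|X_{k+1}^*\|\ge e^{-q^2}$. It follows that

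$$
\mathcal E_k\ge0.9\,c^2k^{-1}e^{-q^2}.
$$

Comparing with (15), we conclude that $\mathcal E_k/\Gamma_k(E[C_k])\to\infty$ along these indices. $\square$
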